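\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\hS}{\hat{S}}
\newcommand{\hD}{\hat{D}}
\newcommand{\hT}{\hat{T}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\tK}{\tilde{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}

\begin{document}
\title[The deviance test in elliptical graphical models]{A short proof of the chi square limit of the deviance in elliptical graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vogel and Fried showed that the pseudo-deviance for two nested, decomposable elliptical graphical models is asymptotically equivalent to a Wald-type statistic, and that both have a scaled chi square limit under the null hypothesis and under local alternatives. We give a short proof of all these assertions. The constrained estimator is compared with two explicit matrices whose product differs from the identity only at second order. An exact identity between traces and determinants then yields the expansions of the estimator and of its log-determinant at once. The proof needs no Lagrange multipliers, no Gaussian asymptotics and no prior knowledge that the constrained estimator is differentiable or consistent. It gives a rate for the equivalence, and for the deviance it applies to arbitrary graphs.
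\end{abstract}

\maketitle

\section{Introduction and notation}

Nested graphical models for continuous data are commonly compared by the deviance test. When the data have heavy tails, one would like to compute the deviance from a robust scatter estimator instead of the sample covariance matrix. The statistic is then no longer a likelihood ratio, and its limit has to be derived anew. The main theorem of \citet{VF2011} does so for elliptical distributions and decomposable graphs. It says that this pseudo-deviance is asymptotically equivalent to a Wald-type statistic built from partial correlations, and that both converge to a multiple of a chi square variable, which is non-central under local alternatives. In the arXiv version these are Propositions 5.1 and 5.2 and Corollary 5.3.

The approaches known to us start from the local behaviour of the constrained estimator. \citet{VF2011} differentiate it, simplify its asymptotic covariance by a formula from Gaussian likelihood theory, and link the two statistics through an auxiliary optimization problem and its Lagrange multiplier. Their result extends one of \citet{Tyler1983}, which covers a saturated larger model. \citet{VT2014} prove that the constrained estimator is a continuously differentiable function of the unconstrained one for every graph and compute its Jacobian, which carries the approach over to non-decomposable models. The general theory of covariance structures treats such tests by establishing the consistency of a minimizer and expanding the criterion around its limit \citep{SSB1985,SB1987,Satorra1989}. The reduction of a test statistic to a difference of two projections, which we also use, is classical in that literature.

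Here the local analysis is replaced by one identity. The constrained estimator is defined by two conditions, one on its entries and one on the entries of its inverse. Each condition is easy to meet separately, and we write down one matrix for each. In coordinates in which the true shape is the identity, these matrices are $I_p+Y$ and $I_p-Y$ for a small symmetric $Y$. Their divergences from the estimator and from its inverse add up exactly to the divergence of their product $I_p-Y^2$ from $I_p$, and this is of fourth order in $Y$.

The additivity is the Pythagorean identity for the Kullback--Leibler divergence \citep{Csiszar1975,SK1986}. The sum is also the duality gap of determinant maximization \citep{VBW1998}, and obtaining a primal and a dual feasible point from one Newton step is a standard device of interior point methods \citep{NN1994}. Duality is used for computing in Gaussian graphical models by, for example, \citet{HL2021}. Our contribution is the observation that these ideas reduce the theorem to a few lines of linear algebra. The identity is verified directly below. From the theory of graphical models we quote only the existence and uniqueness of the constrained estimator and, because the Wald-type statistic is defined in terms of cliques, its closed form for decomposable graphs.

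The following notation is used throughout. The symmetric $p\times p$ matrices form the space $\Ss_p$, and the positive definite ones the cone $\Ss_p^+$. For $N\in\R^{p\times p}$, the matrix $N_D$ is its diagonal part and $\vc N$ the vector of its stacked columns, so that $(A\otimes C)\vc N=\vc(CNA^T)$. The $p^2\times p^2$ matrices $J_p$ and $M_p$ are given by
\[
 J_p\vc N=\vc N_D,\qquad M_p\vc N=\tfrac12\vc(N+N^T).
\]
The matrix $M_p$ is symmetric and idempotent and commutes with every $A\otimes A$. The standard basis of $\R^p$ is $e_1,\ldots,e_p$, and square roots of matrices are the positive definite ones.

\section{Elliptical graphical models}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,p\}$. The positions of $G$ are the pairs $(i,j)$ with $i=j$ or $\{i,j\}\in E$. We write $\Ss_p(G)$ for the linear space of symmetric matrices that are zero at all other positions. Two matrices $A,A'\in\Ss_p$ are said to agree on $G$ if their entries coincide at the positions of $G$. This is equivalent to
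\begin{equation}\label{agree}
 \tr(NA)=\tr(NA')\qquad\text{for all } N\in\Ss_p(G).
\end{equation}

An elliptical distribution with centre $\mu\in\R^p$ and shape $S\in\Ss_p^+$ has a density depending on $x$ only through $(x-\mu)^TS^{-1}(x-\mu)$. It belongs to the elliptical graphical model of $G$ if $K=S^{-1}$ lies in $\Ss_p(G)$. Its partial correlations are the off-diagonal entries of $P(S)$, where
\[
 P(A)=-(A^{-1})_D^{-1/2}A^{-1}(A^{-1})_D^{-1/2}\qquad(A\in\Ss_p^+).
\]
The entries of $K$ and $P(S)$ are denoted by $k_{i,j}$ and $p_{i,j}$.

\section{Unconstrained estimation}

Let the rows of the $n\times p$ matrix $\X_n$ be independent observations from an elliptical distribution with shape $S$. An estimator $\hS_n$ with values in $\Ss_p$ is affine pseudo-equivariant if, for every invertible $C\in\R^{p\times p}$ and every $b\in\R^p$, applying $x\mapsto Cx+b$ to all observations turns $\hS_n$ into a positive multiple of $C\hS_nC^T$. The multiple may depend on the data. The distributional condition is that of \citet{VF2011}; the form of the covariance goes back to \citet{Tyler1982}.

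\begin{assumption}\label{ass}
There are $\eta>0$, $\sigma_1\ge0$ and $\sigma_2\ge-2\sigma_1/p$ such that $n^{1/2}\{\eta^{-1}\hS_n(\X_n)-S\}$ converges in distribution to a random matrix $Z$, where $\vc Z$ is centred normal with covariance matrix
\[
 2\sigma_1M_p(S\otimes S)+\sigma_2\vc S(\vc S)^T.
\]
\end{assumption}

Their formulation nominally admits $\eta=0$. It then reduces to $n^{1/2}\hS_n\to0$ and leaves $\sigma_1$ undetermined, so $\eta>0$ is implicit in their theorem.

\section{Constrained estimation}

For every graph $G$ and every $A\in\Ss_p^+$ there is exactly one $A_G\in\Ss_p^+$ such that
\begin{equation}\label{AG}
 A_G\text{ agrees with $A$ on }G,\qquad A_G^{-1}\in\Ss_p(G);
\end{equation}
see \citet{Dempster1972} or \citet[p.~133]{Lauritzen1996}. The constrained estimator is $\hS_G=(\hS_n)_G$.

Fix $S\in\Ss_p^+$ with inverse $K$, and equip $\Ss_p$ with the inner product and norm
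\[
 \langle U,W\rangle=\tr(KUKW),\qquad \|U\|^2=\langle U,U\rangle.
\]
Let $\Pi_G$ be the orthogonal projection onto $\{SNS\mid N\in\Ss_p(G)\}$. Since $\langle SNS,W\rangle=\tr(NW)$, its kernel consists of the matrices that vanish at the positions of $G$. Hence, for every $H\in\Ss_p$,
\begin{equation}\label{Pi}
 \Pi_GH\text{ agrees with $H$ on }G,\qquad K(\Pi_GH)K\in\Ss_p(G).
\end{equation}
This is a linear counterpart of (\ref{AG}), and the next result compares the two. The constants in all $O$-terms depend only on $S$ and the graphs.

\begin{proposition}\label{key}
Let $G$ be any graph with $K\in\Ss_p(G)$. For $H\in\Ss_p$ with $\|H\|\le1/2$ put $A=S+H$ and $Y=\Pi_GH$. Then
\begin{equation}\label{fourth}
 0\le\log\det A_G-\log\det(S+Y)\le\|H\|^4,
\end{equation}
and, as $H\to0$,
\begin{align}
 \log\det A_G&=\log\det S+\tr(KH)-\tfrac12\|Y\|^2+O(\|H\|^3),\label{logdet}\\
 A_G^{-1}&=K-KYK+O(\|H\|^2).\label{inverse}
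\end{align}
\end{proposition}

Suppose now that $G$ is decomposable. Let $\alpha_1,\ldots,\alpha_c$ be its cliques in a perfect order and $\alpha_{c+k}=(\alpha_1\cup\cdots\cup\alpha_k)\cap\alpha_{k+1}$ $(k=1,\ldots,c-1)$ its separators. Put $\zeta_k=1$ for $k\le c$ and $\zeta_k=-1$ for $k>c$. For $\alpha\subseteq V$ let $A^{[\alpha]}$ be the $p\times p$ matrix that carries the inverse of the principal submatrix $A_{\alpha,\alpha}$ in the rows and columns $\alpha$ and is zero elsewhere. The closed form mentioned in the introduction is
\begin{equation}\label{cliques}
 A_G^{-1}=\sum_{k=1}^{2c-1}\zeta_kA^{[\alpha_k]}\qquad(A\in\Ss_p^+);
\end{equation}
see \citet[Section~5.3]{Lauritzen1996}. \citet{VF2011} express their results through the matrix
\[
 \Omega_G(A)=\sum_{k=1}^{2c-1}\zeta_kA^{[\alpha_k]}\otimes A^{[\alpha_k]},
\]
which at $A=S$ is just another way of writing $\Pi_G$.

\begin{corollary}\label{omega}
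If $G$ is decomposable and $K\in\Ss_p(G)$, then $\Omega_G(S)\vc H=\vc\{K(\Pi_GH)K\}$ for all $H\in\Ss_p$.
\end{corollary}

\section{Testing}

Consider graphs $G_0=(V,E_0)$ and $G_1=(V,E_1)$ with $E_0\subsetneq E_1$, and let $q=|E_1\setminus E_0|$. The pseudo-deviance for testing $G_0$ against $G_1$ is
\[
 \hD_n=n\bigl(\log\det\hS_{G_0}-\log\det\hS_{G_1}\bigr).
\]
Let $Q$ be the $q\times p^2$ matrix that selects from $\vc N$ the entries $n_{i,j}$ with $\{i,j\}\in E_1\setminus E_0$ and $i>j$. If $G_1$ is decomposable, the Wald-type statistic of \citet{VF2011} is
\[
 \hT_n=\frac n2\,\hat r^TR(\hS_n)^{-1}\hat r,\qquad \hat r=Q\vc P(\hS_{G_1}),
\]
where
\begin{align*}
 R(A)&=Q\,\Gamma(A)M_p\Omega_{G_1}(A)\Gamma(A)^TQ^T,\\
 \Gamma(A)&=(A^{-1})_D^{-1/2}\otimes(A^{-1})_D^{-1/2}+M_p\bigl\{P(A)\otimes(A^{-1})_D^{-1}\bigr\}J_p.
\end{align*}
We set both statistics to zero if $\hS_n$ is not positive definite, and $\hT_n$ also if $R(\hS_n)$ is singular. In the results below the probability of these events tends to zero.

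Abbreviate $\Pi_{G_0}$ and $\Pi_{G_1}$ to $\Pi_0$ and $\Pi_1$. Their ranges are nested and differ in dimension by $q$, so $\Pi=\Pi_1-\Pi_0$ is an orthogonal projection of rank $q$.

\begin{proposition}\label{main}
Let $S\in\Ss_p^+$ with $S^{-1}\in\Ss_p(G_0)$, and let $\hS_n$ be random symmetric matrices such that $Z_n=n^{1/2}(\hS_n-S)$ is bounded in probability.
\begin{enumerate}[(i)]
\item We have $\hD_n=\frac12\|\Pi Z_n\|^2+O_P(n^{-1/2})$.
\item If $G_1$ is decomposable, then $R(S)$ is invertible and
\begin{equation}\label{gram}
 u(H)^TR(S)^{-1}u(H)=\|\Pi H\|^2\qquad(H\in\Ss_p),
\end{equation}
where $u(H)=Q\,\Gamma(S)\Omega_{G_1}(S)\vc H$. Moreover, $\hT_n=\frac12\|\Pi Z_n\|^2+O_P(n^{-1/2})$, and so $\hD_n-\hT_n=O_P(n^{-1/2})$.
\end{enumerate}
\end{proposition}

We write $\chi^2_q(\lambda)$ for the law of the squared length of an $N_q(m,I_q)$ vector with $m^Tm=\lambda$. For $\sigma_1=0$, the symbol $\sigma_1\chi^2_q(\delta/\sigma_1)$ stands for the point mass at $\delta$.

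\begin{corollary}\label{limit}
Let $\hS_n$ be affine pseudo-equivariant and satisfy Assumption \ref{ass} with $S^{-1}\in\Ss_p(G_0)$. Let $S_n\in\Ss_p^+$ be such that $n^{1/2}(S_n-S)\to B$, and apply the estimator to data distributed as $\X_nS^{-1/2}S_n^{1/2}$. Then
\[
 \hD_n\to\sigma_1\chi^2_q(\delta/\sigma_1)\quad\text{in distribution},\qquad \delta=\tfrac12\|\Pi B\|^2.
\]
In particular, under the null hypothesis $S_n=S$ the limit is $\sigma_1\chi^2_q$. If $G_1$ is decomposable, then $\hT_n$ has the same limit, and $\delta=\frac12u(B)^TR(S)^{-1}u(B)$.
\end{corollary}

These statements relate to those of \citet{VF2011} as follows.
\begin{enumerate}[(a)]
\item Proposition \ref{main} contains their Proposition 5.2, which assumes that both graphs are decomposable and that $Z_n$ converges in distribution. If $Z_n$ has a limit whose image under $\Pi$ is almost surely non-zero, it also gives $\hD_n/\hT_n\to1$ in probability.
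\item Corollary \ref{limit} contains both parts of their Proposition 5.1 and their Corollary 5.3. The last expression for $\delta$ is their $\delta(B,S)$.
\item As in their theorem, the alternatives $S_n$ may lie outside the model of $G_1$.
\end{enumerate}

\section{Conclusion}

All the information needed about the non-linear map $A\mapsto A_G$ is supplied by the identity (\ref{identity}) in the appendix. Given that identity, the deviance is handled by Pythagoras' theorem and the Wald-type statistic by recognizing a Gram matrix. Local alternatives require only the scale invariance of the two statistics. As in the original theorem, the dimension and the graphs are fixed, and we make no claim about the accuracy of the chi square approximation in small samples.

\appendix
\section{Proofs}

For a $p\times p$ matrix $M$ with positive eigenvalues $\lambda_1,\ldots,\lambda_p$, such as a product of two positive definite matrices, let $d(M)=\tr M-p-\log\det M$. Since $\log\lambda\le2(\lambda^{1/2}-1)$,
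\begin{equation}\label{d}
 d(M)=\sum_{j=1}^p(\lambda_j-1-\log\lambda_j)\ \ge\ \sum_{j=1}^p(\lambda_j^{1/2}-1)^2\ \ge\ 0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{key}]
The matrix $KY$ is similar to $K^{1/2}YK^{1/2}$. Its eigenvalues $y_1,\ldots,y_p$ are therefore real, and $\sum_jy_j^2=\|Y\|^2\le\|H\|^2\le1/4$. Hence
\[
 \tS=S+Y,\qquad \tK=K-KYK
\]
are positive definite, as is $A$ by the same argument. Their product is $\tK\tS=I_p-(KY)^2$.

By (\ref{AG}) and (\ref{Pi}), $\tS$ agrees with $A_G$ on $G$, and both $\tK$ and $A_G^{-1}$ lie in $\Ss_p(G)$. Thus (\ref{agree}) gives $\tr(\tK A_G)=\tr(\tK\tS)$ and $\tr(A_G^{-1}\tS)=p$. As the determinant is multiplicative,
\begin{equation}\label{identity}
 d(\tK A_G)+d(A_G^{-1}\tS)=d(\tK\tS)=\sum_{j=1}^p\bigl\{-y_j^2-\log(1-y_j^2)\bigr\}.
\end{equation}
The right-hand side is at most $\|H\|^4$, because $-t-\log(1-t)\le t^2$ for $0\le t\le1/2$. Both terms on the left are non-negative, so $0\le d(A_G^{-1}\tS)\le\|H\|^4$. In view of $\tr(A_G^{-1}\tS)=p$ this is (\ref{fourth}).

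Expansion (\ref{logdet}) follows, since $\log\det\tS=\log\det S+\sum_j\log(1+y_j)$ and, by (\ref{agree}), $\sum_jy_j=\tr(KY)=\tr(KH)$.

Finally, the bound on $d(A_G^{-1}\tS)$ and (\ref{d}) show that all eigenvalues of $A_G^{-1}\tS$ are $1+O(\|H\|^2)$. The symmetric matrix $\tS^{1/2}A_G^{-1}\tS^{1/2}$ has the same eigenvalues and so equals $I_p+O(\|H\|^2)$. Hence $A_G^{-1}=\tS^{-1}+O(\|H\|^2)=K-KYK+O(\|H\|^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{omega}]
Insert $(S+H)^{[\alpha]}=S^{[\alpha]}-S^{[\alpha]}HS^{[\alpha]}+O(\|H\|^2)$ into (\ref{cliques}) and compare the term linear in $H$ with that of (\ref{inverse}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Let $H_n=\hS_n-S=n^{-1/2}Z_n$. Then $H_n\to0$ in probability and $n\|H_n\|^3=O_P(n^{-1/2})$. We may therefore work on the event that $H_n$ lies in a fixed small neighbourhood of zero.

Part (i): Subtracting (\ref{logdet}) for $G_1$ from (\ref{logdet}) for $G_0$ gives
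\[
 \hD_n=\frac n2\bigl(\|\Pi_1H_n\|^2-\|\Pi_0H_n\|^2\bigr)+O(n\|H_n\|^3)=\frac12\|\Pi Z_n\|^2+O(n\|H_n\|^3).
\]

Part (ii): For each edge $a=\{i,j\}\in E_1\setminus E_0$ put
\[
 F_a=\frac{e_ie_j^T+e_je_i^T}{2(k_{i,i}k_{j,j})^{1/2}},\qquad U_a=\Pi_1F_a.
\]
As $F_a$ vanishes at the positions of $G_0$, we have $\Pi_0F_a=0$ and $U_a=\Pi F_a$. As $U_a$ agrees with $F_a$ on $G_1$, the $q$ matrices $U_a$ are linearly independent. They thus form a basis of the range of $\Pi$.

For any $N\in\R^{p\times p}$, the component of $\Gamma(S)\vc N$ at position $(i,j)$ is
\[
 \frac{n_{i,j}}{(k_{i,i}k_{j,j})^{1/2}}+\frac{p_{i,j}}2\left(\frac{n_{i,i}}{k_{i,i}}+\frac{n_{j,j}}{k_{j,j}}\right).
\]
For $a=\{i,j\}\in E_1\setminus E_0$ we have $k_{i,j}=p_{i,j}=0$, so row $a$ of $Q\,\Gamma(S)M_p$ is $(\vc F_a)^T$. By Corollary \ref{omega}, the components of $u(H)$ are therefore
\[
 u(H)_a=(\vc F_a)^T\Omega_{G_1}(S)\vc H=\tr\{F_aK(\Pi_1H)K\}=\langle U_a,H\rangle.
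\]
Since $M_p\Omega_{G_1}(S)=M_p\Omega_{G_1}(S)M_p$, the entries of $R(S)$ are
\[
 R(S)_{a,b}=(\vc F_a)^T\Omega_{G_1}(S)\vc F_b=\langle U_a,F_b\rangle=\langle U_a,U_b\rangle.
\]
So $R(S)$ is the Gram matrix of the basis $(U_a)$. It is invertible, and (\ref{gram}) is the usual formula for the squared length of the projection of $H$ onto the span of this basis.

By (\ref{inverse}), the entry of $\hS_{G_1}^{-1}$ at the edge $a=\{i,j\}$ is $-\{K(\Pi_1H_n)K\}_{i,j}+O(\|H_n\|^2)$, and its diagonal is $K_D+O(\|H_n\|)$. Hence $\hat r=u(H_n)+O(\|H_n\|^2)$. The function $R$ is smooth on $\Ss_p^+$, so $R(\hS_n)^{-1}=R(S)^{-1}+O(\|H_n\|)$. With (\ref{gram}) we obtain $\hT_n=\frac12\|\Pi Z_n\|^2+O(n\|H_n\|^3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{limit}]
For $t>0$ we have $(tA)_G=tA_G$, $P(tA)=P(A)$, $\Gamma(tA)=t\Gamma(A)$ and $\Omega_G(tA)=t^{-2}\Omega_G(A)$. So neither statistic changes when the estimate is multiplied by a positive number. Let $C_n=S_n^{1/2}S^{-1/2}$. The data are distributed as $\X_nC_n^T$, and by pseudo-equivariance we may compute both statistics from $A_n=\eta^{-1}C_n\hS_n(\X_n)C_n^T$. Since $C_nSC_n^T=S_n$ and $C_n\to I_p$,
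\[
 n^{1/2}(A_n-S)=C_n\,n^{1/2}\{\eta^{-1}\hS_n(\X_n)-S\}\,C_n^T+n^{1/2}(S_n-S)\ \to\ Z+B
\]
in distribution. By Proposition \ref{main}, applied to $A_n$, the statistics converge in distribution to $\frac12\|\Pi Z+\Pi B\|^2$.

For $U\in\Ss_p$, Assumption \ref{ass} shows that $\langle U,Z\rangle=\{\vc(KUK)\}^T\vc Z$ is centred normal with variance $2\sigma_1\|U\|^2+\sigma_2\langle U,S\rangle^2$. The matrix $S=SKS$ lies in the range of $\Pi_0$, so the second term vanishes for $U$ in the range of $\Pi$. In an orthonormal basis of this range, $\Pi Z$ thus has the law $N_q(0,2\sigma_1I_q)$. Consequently $\frac12\|\Pi Z+\Pi B\|^2$ has the law $\sigma_1\chi^2_q(\delta/\sigma_1)$ with $\delta=\frac12\|\Pi B\|^2$. The second expression for $\delta$ is (\ref{gram}) with $H=B$.
\end{proof}

\end{document}
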